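\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How Far Hyperbolic Tangent Neural Network Operators Can Be Tuned:\\
Exact Rates and a $\log^* n$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the basic, Kantorovich and quadrature operators activated by
perturbed hyperbolic tangents can gain from tuning and enlarging their kernel. The
kernel may be any integrable combination of $m$ neurons with at most $r$ distinct
slopes, with otherwise unrestricted parameters that may depend on the sampling
rate $n$. On H\"older and Caputo classes of order $\alpha>1$, the best possible
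error is of exact order
\[
 n^{-\alpha}\Bigl(1+\frac{\ell_r(n)}{m^2}\Bigr)^{\alpha},
\]
where $\ell_r$ is the $r$-fold iterated logarithm. The lower bound holds for all
$n,m,r$, the upper bound holds for $m\ge42\lceil\alpha\rceil^2r$, and the constants
depend only on $\alpha$. In particular, no tuning of the symmetrized four-neuron
kernel improves on $(\log n/n)^\alpha$. The kernel size needed for the Jackson rate
$n^{-\alpha}$ is of exact order $\sqrt{\log n}$ with one slope, and of exact order
$\log^*n$ when the slopes are free.
\end{abstract}

\tableofcontents

\section{Introduction}

A neural network operator attaches a small network, its kernel, to each sample of a
function and adds the outputs \cite{Anastassiou1997,CostarelliSpigler}. Following
Anastassiou \cite{Anastassiou2024}, Santos and Sales \cite{SantosSales} start from
the activation
\begin{equation}\label{eq:g}
 g_{q,\lambda}(x)=\frac{e^{\lambda x}-qe^{-\lambda x}}{e^{\lambda x}+qe^{-\lambda x}}
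 =\tanh\bigl(\lambda x-\tfrac12\log q\bigr),\qquad q,\lambda>0,
\end{equation}
and use the four-neuron kernel
\begin{equation}\label{eq:Phi}
 \Phi_{q,\lambda}=\tfrac12(M_{q,\lambda}+M_{1/q,\lambda}),\qquad
 M_{q,\lambda}(x)=\tfrac14\bigl(g_{q,\lambda}(x+1)-g_{q,\lambda}(x-1)\bigr).
\end{equation}
For $N$ times differentiable functions they give Voronovskaya expansions with
remainders close to $n^{-N}$, and they discuss the choice of $q$ and $\lambda$.
The error, however, consists of the remainder together with the moment terms of the
expansion. We ask how small this whole error can be made.

Costarelli and Vinti \cite{CostarelliVinti} studied finite linear combinations of
sigmoidal operators as a way to raise their order; see \cite{CCV} for the
Kantorovich case. For an analytic kernel, the obstacle is aliasing, that is, failure
of the Strang--Fix conditions \cite{StrangFix}. The closest precedent for our upper
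bound is the work of Beatson and Light \cite{BeatsonLight}, who let the width of a
Gaussian kernel depend on the mesh and obtain high orders up to a power of
$\log n$. The balance between width and aliasing is also the basis of the
approximate approximations of Maz'ya and Schmidt \cite{MazyaSchmidt}. Multilevel
Gaussian schemes \cite{LevesleyHubbert} instead correct residuals on a sequence of
grids. General shallow networks attain the optimal Sobolev rate with no logarithm,
by results of Mhaskar \cite{Mhaskar} and, recently, Fu and Wang \cite{FuWang}. Those
constructions do not limit the number of neurons that one sample may influence.

This literature leaves three questions about kernels of limited size.
\begin{itemize}
\item \textbf{Tuning.} Can a choice of $q=q_n$ and $\lambda=\lambda_n$ avoid the
 logarithmic loss?
\item \textbf{Several slopes.} What is gained by mixing different values of $\lambda$?
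\item \textbf{Kernel size.} How many neurons per sample does the optimal rate require?
\end{itemize}
The answers all follow from one two-sided estimate, Theorem~\ref{thm:main}.
\begin{itemize}
\item With one slope and a bounded number of neurons, the factor $(\log n)^\alpha$
 is unavoidable.
\item Each further slope replaces the logarithm by its logarithm, at the cost of a
 bounded number of neurons, and it can do no more.
\item The rate $n^{-\alpha}$ requires $\Theta(\log^*n)$ neurons per sample, and this
 many suffice.
\end{itemize}

The mechanism is roughly as follows. Measure frequency in grid units. Neurons of
width $\tau\asymp1/\lambda$ cannot carry frequencies much above $1/\tau$, and their
aliasing is too large at frequencies below $e^{-C\tau}$. To cover the range
$[1/n,1]$, the widths must therefore climb a tower of exponentials. The main
difficulty is that the weights are unbounded, so neurons may cancel to any degree.
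We handle this with two inequalities whose constants do not involve the weights.

\section{Mathematical Foundations of Kernels with Several Slopes}

We fix $\alpha>1$ and put $N=\lceil\alpha\rceil\ge2$. The letters $C,c$ denote
positive constants that depend only on $\alpha$. We write $\|\cdot\|$ for the
supremum norm on $\mathbb R$ and $\widehat u(\omega)=\int u(x)e^{-i\omega x}dx$. For
$x\ge1$, let
\[
 \ell_0(x)=x,\qquad \ell_{r+1}(x)=\max\{1,\log\ell_r(x)\},\qquad
 \log^*x=\min\{r:\ell_r(x)=1\}.
\]

\begin{definition}[Kernels and Operators]
For integers $m,r\ge1$, the class $\mathcal K(m,r)$ consists of the functions
\[
 \Psi(x)=\sum_{j=1}^m c_j\tanh\bigl(\lambda_j(x-b_j)\bigr),\qquad
 c_j,b_j\in\mathbb R,\quad\lambda_j>0,\quad\sum_jc_j=0,
\]
in which the \textbf{slopes} $\lambda_j$ take at most $r$ values. The numbers
$\tau_j=\pi/(2\lambda_j)$ are the \textbf{widths}. Fix a Borel probability measure
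$\mu$ on $[0,1]$, and define
\[
 Q_n^\Psi f(x)=\sum_{k\in\mathbb Z}
 \Bigl(\int f\Bigl(\frac{k+t}{n}\Bigr)d\mu(t)\Bigr)\Psi(nx-k),
 \qquad Q^\Psi=Q_1^\Psi .
\]
We use the same notation for any Schwartz function $\Psi$.
\end{definition}

The condition $\sum c_j=0$ says exactly that $\Psi$ is integrable. By \eqref{eq:g},
the shifts $b_j$ absorb the parameter $q$, so $\Phi_{q,\lambda}\in\mathcal K(4,1)$.
With this kernel, $\mu=\delta_0$ gives the basic operator $B_n$ of
\cite{SantosSales}, and Lebesgue measure gives the Kantorovich operator $C_n$.
Finitely supported measures give quadrature operators.

\begin{definition}[Optimal Error]
For $f\in C^{N-1}(\mathbb R)$, let
\[
 |f|_\alpha=\sup_{x\ne y}\frac{|f^{(N-1)}(x)-f^{(N-1)}(y)|}{|x-y|^{\alpha-N+1}},
 \qquad \|f\|_\alpha=\|f\|+|f|_\alpha .
\]
The worst-case error of a kernel and the \textbf{optimal error} are
\[
 E_n(\Psi)=\sup_{\|f\|_\alpha\le1}\|Q_n^\Psi f-f\|,\qquad
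 E_n(m,r)=\inf_{\Psi\in\mathcal K(m,r)}E_n(\Psi).
\]
\end{definition}

Put $\kappa(\xi)=\int e^{i\xi t}d\mu(t)$. For real $\xi$ we have
$1-|\xi|\le|\kappa(\xi)|\le1$, and Poisson summation gives
\begin{equation}\label{eq:poisson}
 Q^\Psi\bigl[e^{i\xi(\cdot-y)}\bigr](y)
 =\kappa(\xi)\sum_{l\in\mathbb Z}\widehat\Psi(\xi+2\pi l)\,e^{2\pi ily}.
\end{equation}

\begin{lemma}[Fourier Description]\label{lem:fourier}
Let $\Psi\in\mathcal K(m,r)$. For $\omega\ne0$, the transform $\widehat\Psi(\omega)$
has the form
\begin{equation}\label{eq:G}
 G(\omega)=\sum_{j=1}^m\frac{a_je^{-ib_j\omega}}{\sinh(\tau_j\omega)},
 \qquad a_j\in\mathbb C .
\end{equation}
If $0<\xi<\pi$ and $f(x)=\cos(n\xi x)$, then
\begin{equation}\label{eq:test}
 \bigl|\kappa(\xi)\widehat\Psi(\xi+2\pi l)-\delta_{l0}\bigr|
 \le2\|Q_n^\Psi f-f\|,\qquad l\in\mathbb Z.
\end{equation}
\end{lemma}

\begin{proof}
The derivative of $\tanh(\lambda_jx)$ has Fourier transform
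$2\tau_j\omega/\sinh(\tau_j\omega)$. This gives \eqref{eq:G} with
$a_j=-2ic_j\tau_j$. By \eqref{eq:poisson}, the function $2(Q_n^\Psi f-f)(y/n)$ is the
sum of the absolutely convergent series
\[
 \sum_l\bigl(\kappa(\xi)\widehat\Psi(\xi+2\pi l)-\delta_{l0}\bigr)e^{i(\xi+2\pi l)y}
\]
and its complex conjugate. The frequencies $\pm(\xi+2\pi l)$ are all distinct.
Multiplying by $e^{-i(\xi+2\pi l)y}$ and taking the mean over $\mathbb R$ gives
\eqref{eq:test}.
\end{proof}

The next lemma belongs to Tur\'an's power sum method \cite{Turan}. Part (a) is a form
of his first main theorem; see also \cite{Nazarov}. We include a proof.

\begin{lemma}[Exponential Sums]\label{lem:turan}
Let $P(t)=\sum_{\nu=1}^KA_\nu e^{z_\nu t}$, where $A_\nu,z_\nu\in\mathbb C$ and
$\re z_\nu\le0$.
\begin{enumerate}
\item[(a)] If $a<b\le t$, then
 $|P(t)|\le\bigl(11\frac{t-a}{b-a}\bigr)^K\max_{[a,b]}|P|$.
\item[(b)] Suppose that $\re z_\nu\ge-\Lambda$ and $|\im z_\nu|\le\pi-\pi/m$, where
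 $\Lambda\ge m\ge1$. Then $|P(v)|\le e^{CK\Lambda}\max_{k=0,\dots,K-1}|P(k)|$ for all
 complex $v$ with $|v|\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|w_\nu|\le1$, and let $F$ be holomorphic near these points. Newton's
interpolation formula reads
$F(w_\nu)=\sum_{j<K}F[w_1,\dots,w_{j+1}]\prod_{l\le j}(w_\nu-w_l)$. The moduli of the
coefficients of $\prod_{l\le j}(w-w_l)$ sum to at most $2^j$. Hence
\begin{equation}\label{eq:newton}
 \Bigl|\sum_\nu A_\nu F(w_\nu)\Bigr|\le
 \Bigl(\sum_{j=0}^{K-1}2^j\bigl|F[w_1,\dots,w_{j+1}]\bigr|\Bigr)
 \max_{0\le k<K}\Bigl|\sum_\nu A_\nu w_\nu^k\Bigr|.
\end{equation}

(a) We may assume $a=0$. Put $d=\lceil Kt/b\rceil$, $w_\nu=e^{z_\nu t/d}$ and
$F(w)=w^d$. The points $kt/d$ with $0\le k<K$ lie in $[0,b]$. The $j$th divided
difference is a sum of $\binom dj$ monomials in the nodes. The first factor on the
right of \eqref{eq:newton} is therefore at most
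$2^K(ed/K)^K\le(4et/b)^K\le(11t/b)^K$.

(b) Put $w_\nu=e^{z_\nu}$, and let $F(w)=w^v$ be the principal branch, so that
$F(w_\nu)=e^{z_\nu v}$. Consider the boundary of the region
\[
 \tfrac12e^{-\Lambda}\le|w|\le2,\qquad|\arg w|\le\pi-\frac{\pi}{2m}.
\]
Its length is at most $20$, its distance from the nodes is at least
$e^{-\Lambda}/(2m)\ge e^{-2\Lambda}$, and $|F|\le e^{2(\Lambda+1+\pi)}$ on it. The
Cauchy integral for divided differences bounds each of them by $e^{CK\Lambda}$, and
\eqref{eq:newton} gives the claim.
\end{proof}

\section{Main Results}

In this section $K=3^m$, and $G$ is any function of the form \eqref{eq:G} with at
most $m$ terms. The empty sum is allowed. Define
\begin{equation}\label{eq:P}
 \Pi(\omega)=\prod_\tau(1-e^{-2\tau\omega}),\qquad
 P(\omega)=\Pi(\omega)G(\omega)
 =\sum_j2a_je^{-(\tau_j+ib_j)\omega}\prod_{\tau\ne\tau_j}(1-e^{-2\tau\omega}),
\end{equation}
where $\tau$ runs over the distinct widths of $G$. Then $P$ is an exponential sum
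with at most $m2^{m-1}\le K$ terms, and with at most $m$ terms if there is only one
width. Its exponents have imaginary parts $-b_j$ and real parts in
$[-2m\max\tau_j,-\min\tau_j]$. Clearing denominators is a familiar device for
$\tanh$ networks (see, for example, \cite{Bioli}); here we apply it to the Fourier
transform.

\subsection{Separation of Scales}

For $\eta>0$, write $I_1=[\eta,2\eta]$ and $I_2=[3\eta,4\eta]$.

\begin{lemma}[Decay and Doubling]\label{lem:decay}\leavevmode
\begin{enumerate}
\item[(a)] If all widths of $G$ are at least $T\ge1/\eta$, then
 \[
  |G(u\eta)|\le(22u)^Ke^{-T\eta(u-2)}\max_{I_1}|G|,\qquad u\ge3.
 \]
 If there is only one width, $K$ may be replaced by $m$.
\item[(b)] If all widths of $G$ are at most $1/\eta$, then
 $\max_{I_1}|G|\le e^{11K}\max_{I_2}|G|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:turan}(a) to $e^{T\omega}P(\omega)$ on $I_1$, and use that
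$2^{-m}\le\Pi\le1$ on $[\eta,\infty)$.

(b) Apply Lemma~\ref{lem:turan}(a) to $e^{-2mt/\eta}P(4\eta-t)$, with
$[a,b]=[0,\eta]$ and $t\in[2\eta,3\eta]$. This gives
$\max_{I_1}|P|\le e^{6m}33^K\max_{I_2}|P|$. Each factor of $\Pi$ is increasing,
concave and zero at the origin, so $\Pi(4\eta)\le4^m\Pi(\eta)$. Finally,
$4^me^{6m}33^K\le e^{11K}$.
\end{proof}

\begin{theorem}[Separation of Scales]\label{thm:sep}
Let $0<\eta\le1$ and $G=G_1+G_2$, where the widths of $G_1$ are at most $1/\eta$ and
those of $G_2$ are at least $30K\eta^{-2}$. If $|G|\le2$ on $[\eta,4\eta]$, then
$|G_2|\le\eta^2$ on $[3\eta,\infty)$.
\end{theorem}

\begin{proof}
Let $X=\max_{I_1}|G_2|$. For $u\ge3$ we have $22u\le e^{2u}$ and $u-2\ge u/3$. Thus
Lemma~\ref{lem:decay}(a) gives
\begin{equation}\label{eq:tail}
 |G_2(u\eta)|\le e^{2uK-10uK/\eta}X\le e^{-24K/\eta}X,\qquad u\ge3 .
\end{equation}
By Lemma~\ref{lem:decay}(b),
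\[
 X\le2+\max_{I_1}|G_1|\le2+e^{11K}\max_{I_2}|G_1|
 \le2+e^{11K}\bigl(2+e^{-24K}X\bigr).
\]
Hence $X\le8e^{11K}\le e^{14K}$, and the right side of \eqref{eq:tail} is at most
$e^{-10K/\eta}\le\eta^2$.
\end{proof}

\subsection{Unavoidable Aliasing}

The power of $\xi$ in the next theorem is $1$ for every $m$. This is why the lower
bound applies to every $\alpha>1$, however many neurons are used.

\begin{theorem}[Aliasing Inequality]\label{thm:alias}
Let all widths of $G$ be at most $S$, where $S\ge1$, and let $0<\xi\le1/(2S)$. Then
\[
 \xi\,|G(\xi)|\le e^{C_0mKS}\sup_{l\ge1}|G(\xi+2\pi l)|,
\]
where $C_0$ is an absolute constant. If there is only one width, $e^{C_0mKS}$ may be
replaced by $e^{10mS}$.
\end{theorem}

\begin{proof}
Write $\omega_l=\xi+2\pi l$ and $X=\sup_{l\ge1}|G(\omega_l)|$. Note that
$\omega_l\le7l$ for $l\ge1$.

\paragraph{Case 1: one width $\tau$.}
The sequence $y_l=G(\omega_l)\sinh(\tau\omega_l)$ is a linear combination of the
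sequences $w_j^l$, where $w_j=e^{-2\pi ib_j}$. It satisfies the recurrence with
characteristic polynomial $\prod_j(1-w/w_j)$, so
$|y_0|\le2^m\max_{1\le l\le m}|y_l|$. Since $x\le\sinh x\le xe^x$ for $x\ge0$,
\[
 \tau\xi|G(\xi)|\le2^m\cdot7m\tau e^{7m\tau}X\le\tau e^{10mS}X.
\]

\paragraph{Case 2: arbitrary widths.}
Modulo $1$, the points $b_j$ miss an open arc of length at least $1/m$. We can
therefore write $b_j=b_0+k_j+b_j'$, with $k_j\in\mathbb Z$ and
$|b_j'|\le\frac12-\frac1{2m}$. Replacing $(a_j,b_j)$ by $(a_je^{-ik_j\xi},b_j')$
changes none of the numbers $|G(\omega_l)|$, $l\ge0$. So we may assume that
$|b_j|\le\frac12-\frac1{2m}$.

Lemma~\ref{lem:turan}(b) now applies to $v\mapsto P(\xi+2\pi(1+v))$, with
$\Lambda=4\pi mS$. On the complex circle $|\omega|=1/(2S)$ it gives
\[
 |P(\omega)|\le e^{CmKS}\,X\max_{1\le l\le K}\Pi(\omega_l)
 \le e^{CmKS}\,X\prod_\tau(14K\tau).
\]
Since $|1-e^{-z}|\ge|z|/4$ for $|z|\le1$, we have
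$|\Pi(\omega)|\ge\prod_\tau(\tau/(4S))$ on the same circle. The factors $\tau$ cancel,
however small they are, and we obtain $|G(\omega)|\le e^{CmKS}(56KS)^mX$ there. The
function $\omega G(\omega)$ is holomorphic for $|\omega|<\pi/S$, so the maximum
principle gives the claim.
\end{proof}

\subsection{A Lower Bound for All Kernels}

\begin{theorem}[Iterated Logarithm Lower Bound]\label{thm:lower}
Let $n,m,r\ge1$ and $\Psi\in\mathcal K(m,r)$. Suppose that
\begin{equation}\label{eq:hyp}
 \|Q_n^\Psi f-f\|\le E\,(1+2\omega^\alpha)\quad\text{for all }
 f(x)=\cos(\omega x+\theta),\ \omega>0,\ \theta\in\mathbb R.
\end{equation}
Then
\[
 E\ge c\,n^{-\alpha}\Bigl(1+\frac{\ell_r(n)}{m^2}\Bigr)^\alpha.
\]
In particular, this holds for $E=E_n(\Psi)$.
\end{theorem}

\begin{proof}
The functions in \eqref{eq:hyp} satisfy $\|f\|_\alpha\le1+2\omega^\alpha$, so
$E=E_n(\Psi)$ is admissible.

Choose $\theta$ with $\int\cos(2\pi t+\theta)\,d\mu(t)=0$. Then $Q_n^\Psi$ annihilates
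$\cos(2\pi nx+\theta)$, and so $E\ge cn^{-\alpha}$. Consequently
$D:=1+n(6E)^{1/\alpha}\le CnE^{1/\alpha}$, and it suffices to prove
\begin{equation}\label{eq:goal}
 \ell_r(n)\le Cm^2D.
\end{equation}

Let $G=\widehat\Psi$ and $\gamma=\min\{\alpha-1,1\}$. For $1/n\le\xi<\pi$,
\eqref{eq:test} and \eqref{eq:hyp} give
$|\kappa(\xi)G(\xi+2\pi l)-\delta_{l0}|\le(D\xi)^\alpha$. Hence
\begin{equation}\label{eq:spec}
 \tfrac34\le|G(\xi)|\le\tfrac53,\qquad
 \sup_{l\ge1}|G(\xi+2\pi l)|\le2D^2\xi^{1+\gamma}
 \qquad\Bigl(\frac1n\le\xi\le\frac1{4D}\Bigr).
\end{equation}
List the distinct widths as $T_1<T_2<\cdots$, and put $T_s=\infty$ after the last one.
Let $U_s=\min\{n,T_s\}$, so that $U_{r+1}=n$. We shall bound $U_{s+1}$ in terms
of $U_s$.

We first record the effect of a large gap. Suppose that
\begin{equation}\label{eq:gap}
 \eta\le\frac1{30KD},\qquad T_s\le\frac1\eta,\qquad U_{s+1}>\eta^{-3},
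\end{equation}
and let $G_1$ consist of the terms of $G$ with width at most $T_s$. Then
\eqref{eq:spec} holds on $[\eta,4\eta]$, and Theorem~\ref{thm:sep} gives
\begin{equation}\label{eq:close}
 |G-G_1|\le\eta^2\quad\text{on }[3\eta,\infty).
\end{equation}
At $\xi=3\eta$ we obtain $|G_1(\xi)|\ge1/2$ and
$\sup_{l\ge1}|G_1(\xi+2\pi l)|\le3D^2\xi^{1+\gamma}$. So if
Theorem~\ref{thm:alias} applies to $G_1$ and $\xi$ with constant $e^{\Xi}$, then
\begin{equation}\label{eq:contra}
 \eta^{-\gamma}\le18D^2e^{\Xi}.
\end{equation}
Below, $B$ is a sufficiently large constant that depends only on $\alpha$.

\paragraph{Case 1: the first gap.} We claim that
\begin{equation}\label{eq:first}
 U_2\le\exp(3Bm^2D).
\end{equation}
Put $\eta=\exp(-Bm^2D)$ and $\eta_0=1/(16D)$, and suppose that $U_2>\eta^{-3}$. For
large $B$ we have $1/\eta\ge30K\eta_0^{-2}$. In particular $1/n\le3\eta\le\eta_0$, so
\eqref{eq:spec} holds on $[\eta_0,4\eta_0]$.

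If $T_1\ge30K\eta_0^{-2}$, then Theorem~\ref{thm:sep}, applied at the scale $\eta_0$
with an empty first part, gives $|G(3\eta_0)|\le\eta_0^2$. This contradicts
\eqref{eq:spec}. Hence $T_1\le1/\eta$, and \eqref{eq:gap} holds with $s=1$.

The function $G_1$ has the single width $T_1$. By \eqref{eq:spec} and
\eqref{eq:close}, it satisfies $1/2\le|G_1|\le2$ on $[\eta_0,4\eta_0]$. Either
$T_1\eta_0<1$, or Lemma~\ref{lem:decay}(a) at the scale $\eta_0$ with $u=3$ gives
$1/2\le2\cdot66^me^{-T_1\eta_0}$. In both cases $T_1\le6m/\eta_0=96mD$. The one-width
form of Theorem~\ref{thm:alias} applies with $S=96mD$, because $3\eta\le1/(2S)$. Now
\eqref{eq:contra} reads
\[
 \exp(\gamma Bm^2D)\le18D^2\exp(960m^2D),
\]
which is false for large $B$. This proves \eqref{eq:first}.

\paragraph{Case 2: the later gaps.} We claim that
\begin{equation}\label{eq:later}
 S\ge\max\{D,U_s\}\quad\Longrightarrow\quad U_{s+1}\le\exp(3BmKS).
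\end{equation}
Put $\eta=\exp(-BmKS)$, so that $1/\eta\ge30KS$ for large $B$. If $U_{s+1}>\eta^{-3}$,
then $n>S$, and hence $T_s\le S$. Thus \eqref{eq:gap} holds and
Theorem~\ref{thm:alias} applies. Now \eqref{eq:contra} gives
$\exp(\gamma BmKS)\le18S^2\exp(C_0mKS)$, which is again false for large $B$.

\paragraph{Conclusion.}
Let $v_1=B'm^2D$ and $v_{s+1}=e^{v_s}$. Here $B'\ge6B$ depends only on $\alpha$ and is
so large that $e^{v_1/2}\ge6BmK$ for all $m,D\ge1$. We claim that
$\max\{D,U_{s+1}\}\le e^{v_s/2}$. For $s=1$ this follows from \eqref{eq:first}. If it
holds for $s$, then \eqref{eq:later} gives
\[
 U_{s+2}\le\exp\bigl(3BmKe^{v_s/2}\bigr)\le\exp(e^{v_s}/2)=e^{v_{s+1}/2}.
\]
Therefore $n=U_{r+1}\le v_{r+1}$. Taking $r$ logarithms gives $\ell_r(n)\le v_1$,
which is \eqref{eq:goal}.
\end{proof}

\section{Single-Slope Kernels with Small Aliasing}

We now construct kernels that attain the lower bound. The basic block has $O(p)$
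neurons, spatial scale $D$ and aliasing $e^{-p^2D}$. One factor $p$ comes from a
Jackson-type kernel that is $p$ times narrower than its neurons. The other comes from
removing the first $p$ aliases. We realize derivatives of the activation by finite
differences, as in \cite{Mhaskar}. Put $H=40N^2$.

\begin{theorem}[Single-Slope Block]\label{thm:block}
Let $p\ge1$ be an integer and let $D\ge H$. There is a real linear combination
$\Theta$ of at most $7Np$ translates of $\tanh(x/(pD))$ such that
$\phi(x)=\Theta(x)-\Theta(x-1)$ satisfies
\begin{align}
 |\phi(x)|&\le CD^{-1}(1+|x|/D)^{-N-3},\label{eq:b1}\\
 \bigl|Q^\phi[(\cdot-y)^\nu](y)-\delta_{\nu0}\bigr|&\le Ce^{-p^2D},
 \qquad0\le\nu\le N,\label{eq:b2}
\end{align}
for all $x,y\in\mathbb R$. Moreover, let $u$ be smooth and bounded together with its
derivatives, let $\sigma\in\{\alpha,N+1\}$, and write $|u|_{N+1}=\|u^{(N+1)}\|$. Then
\begin{equation}\label{eq:b3}
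 \|Q^\phi u-u\|\le CD^\sigma|u|_\sigma+Ce^{-p^2D}\sum_{\nu=0}^N\|u^{(\nu)}\|.
\end{equation}
\end{theorem}

\begin{proof}
We first build a kernel from derivatives of one neuron, and then discretize it.

\paragraph{Localization.}
For $|\im\zeta|\le1/2$, let $\vartheta(\zeta)=\int_0^\zeta\sech z\,dz$, so that
$\cos\vartheta=\sech\zeta$ and $\tan\vartheta=\sinh\zeta$. Define
\[
 J(\zeta)=\frac{\sin p\vartheta}{p\sinh\zeta}
 =\cos\vartheta\,\frac{\sin p\vartheta}{p\sin\vartheta}.
\]
Then $J^2$ is a polynomial of degree $p$ in $\sech^2\zeta$ with no constant term. The
identity $(\sech^{2k})''=4k^2\sech^{2k}-2k(2k+1)\sech^{2k+2}$ shows that $J^{4N}$ is
a real combination of derivatives of $\sech^2$ of orders at most $4Np-2$.

Let $\zeta=a+ib$ lie in the strip. Then $|\sech\zeta|\le\sqrt2$, so
$|\im\vartheta|\le\sqrt2|b|$. Both $|\sin p\vartheta|$ and
$|\sin p\vartheta/(p\sin\vartheta)|$ are at most $e^{p|\im\vartheta|}$, and
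$|\sinh\zeta|\ge|a|$. The two formulas for $J$ therefore give
\[
 |J(a+ib)|\le\frac{3e^{\sqrt2p|b|}}{1+p|a|}.
\]
The real function $J(x/p)$ equals $1$ at $x=0$, and by Cauchy's estimate its
derivative is bounded by an absolute constant. Hence $\int J(x/p)^{4N}dx\ge c$. Let
$w$ be the multiple of $J(x/p)^{4N}$ with integral $1$. Then
\[
 |w(x+iy)|\le Ce^{6N|y|}(1+|x|)^{-4N},\qquad|y|\le p/2.
\]
Let $0\le k\le N+3$, and note that $k\le3N$ and $k\le4N-2$. Shifting the contour by
$y\in[0,p/2]$ gives $|\widehat w^{(k)}(\omega)|\le Ce^{(9N-|\omega|)y}$ for real
$\omega$. The choices $y=1/2$ and $y=p/2$ yield
\begin{equation}\label{eq:what}
 |\widehat w^{(k)}(\omega)|\le Ce^{-|\omega|/2}\quad(\omega\in\mathbb R),\qquad
 |\widehat w^{(k)}(\omega)|\le Ce^{-p|\omega|/4}\quad(|\omega|\ge18N).
\end{equation}

\paragraph{Removal of aliases.}
Put
\[
 Z(\omega)=\prod_{l=1}^p\Bigl(1-\frac{\omega^2}{4\pi^2l^2}\Bigr)^N,\qquad
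 Y(\omega)=\frac{1-e^{-i\omega}}{i\omega}\,Z(\omega).
\]
Then $Y(0)=1$, and $Y$ has a zero of order $N+1$ at $2\pi l$ for $1\le|l|\le p$. The
product formula for $\sinh$ gives $|Z(\omega)|\le e^{N|\omega|/2}$ on $\mathbb C$.
Therefore $Y$, $\kappa Y$ and their first $N+3$ derivatives are bounded by
$Ce^{2N|\omega|}$, uniformly in $p$.

Let $R$ be the Taylor polynomial of degree $N$ at $v=0$ of
$1/\bigl(\widehat w(v)\,(\kappa Y)(v/D)\bigr)$. Its coefficients are bounded by $C$,
and $R(-v)=\overline{R(v)}$ for real $v$. Define $\phi_0$ by
\[
 \widehat{\phi_0}(\omega)=R(D\omega)\,\widehat w(D\omega)\,Y(\omega).
\]
The factor $R(D\omega)Z(\omega)$ is a real polynomial in $i\omega$ of degree at most
$3Np$, and $(1-e^{-i\omega})/(i\omega)$ is the transform of $\mathbf 1_{[0,1]}$. Hence
$\phi_0(x)=\Theta_0(x)-\Theta_0(x-1)$, where $\Theta_0$ is a real combination of the
derivatives of $\tanh(x/(pD))$ of orders $0,\dots,7Np-2$.

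The transform of $D\phi_0(Dx)$ is $R(v)\widehat w(v)Y(v/D)$. By \eqref{eq:what}, this
function and its first $N+3$ derivatives are bounded by $C(1+|v|)^Ne^{-|v|/4}$.
Fourier inversion gives \eqref{eq:b1} for $\phi_0$.

For \eqref{eq:b2}, differentiate \eqref{eq:poisson} $\nu$ times at $\xi=0$. The term
$l=0$ contributes $\delta_{\nu0}$, because
$\kappa(\xi)\widehat{\phi_0}(\xi)=1+O(\xi^{N+1})$. The terms with $1\le|l|\le p$
vanish. For $|l|>p$, put $\omega=2\pi|l|$. By \eqref{eq:what} and $D\ge40N$, the
$l$th term is at most
\[
 C(D\omega)^{2N}e^{-pD\omega/4+2N\omega}\le C(D\omega)^{2N}e^{-pD\omega/5}
 \le Ce^{-pD|l|}.
\]
Summing over $|l|>p$ gives \eqref{eq:b2} for $\phi_0$.

\paragraph{Passage to neurons.}
Replace each derivative in $\Theta_0$ by the forward difference quotient of the same
order with step $\delta$. The resulting function $\Theta$ has at most $7Np$ neurons.
For fixed $p$ and $D$ we have $\phi(x)-\phi_0(x)=O(\delta e^{-2|x|/(pD)})$ as
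$\delta\to0$, uniformly in $x$. So \eqref{eq:b1} and \eqref{eq:b2} hold for $\phi$,
with doubled constants, once $\delta$ is small enough.

\paragraph{Conclusion.}
By \eqref{eq:b1},
\begin{equation}\label{eq:abs}
 \sum_k(1+|y-k|)^\sigma|\phi(y-k)|\le CD^\sigma,\qquad0\le\sigma\le N+1.
\end{equation}
Expand $u$ at $y$ to degree $\lceil\sigma\rceil-1$. The remainder at a point $z$ is at
most $|u|_\sigma|z-y|^\sigma$. Applying \eqref{eq:b2} to the polynomial and
\eqref{eq:abs} to the remainder gives \eqref{eq:b3}.
\end{proof}

\section{A Cascade Approach to Kernels with Several Slopes}

We now pass the low frequencies from each block to a much wider one. This needs
averages over very many grid points. Such averages cost few neurons, because
translates of $\Theta(x)-\Theta(x-1)$ telescope.

\begin{theorem}[Cascade Construction]\label{thm:upper}
If $n,r\ge1$ and $m\ge42N^2r$, there is $\Psi\in\mathcal K(m,r)$ such that
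\[
 E_n(\Psi)\le C\,n^{-\alpha}\Bigl(1+\frac{\ell_r(n)}{m^2}\Bigr)^\alpha.
\]
Moreover, $\|Q_n^\Psi u\|\le C\|u\|$ for all bounded continuous $u$.
\end{theorem}

\begin{proof}
For integers $L,M\ge1$, define discrete versions of the classical Steklov means:
\[
 A_Lu(y)=\frac1L\sum_{k=0}^{L-1}u(y-k),\qquad
 V_M=\sum_{j=1}^N(-1)^{j-1}\binom NjA_{1+jM}.
\]
If $u$ is a polynomial of degree less than $N$, then $A_Lu(y)$ is a polynomial in $L$
of degree less than $N$. Since $A_1=I$, the operator $I-V_M$ is an $N$th difference
in $L$. Hence $V_M$ reproduces polynomials of degree less than $N$.

\paragraph{The kernel.}
Let $p=\lfloor m/(42N^2)\rfloor\ge r$. Put $p_1=p$ and $p_s=1$ for $s\ge2$, and define
\[
 t_1=p^2+\ell_r(n),\qquad t_{s+1}=e^{t_s},\qquad D_s=\frac{Ht_s}{p_s^2},\qquad
 M_s=\lceil t_{s+1}^{N+2}\rceil .
\]
Then $t_{r+1}\ge n$ and $\sum_s1/t_s\le1$. Let $\phi_s$ and $\Theta_s$ be given by
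Theorem~\ref{thm:block} with parameters $p_s,D_s$, and write
\[
 Q^{(s)}=Q^{\phi_s},\qquad\varepsilon_s=e^{-p_s^2D_s}=t_{s+1}^{-H}.
\]
Set $W_0=I$, $W_s=V_{M_s}$ for $1\le s<r$, and $W_r=0$. Our kernel is
\[
 \Psi=\sum_{s=1}^r(W_{s-1}-W_s)\phi_s .
\]
Since $A_L\phi_s=(\Theta_s-\Theta_s(\cdot-L))/L$, the $s$th summand is a combination
of at most $2(N+1)\le3N$ translates of $\Theta_s$, with coefficients that sum to zero.
Thus $\Psi$ has at most $21N^2(p+r-1)\le m$ neurons, and $\Psi\in\mathcal K(m,r)$.
Integer translations commute with each $Q^{(s)}$, so
\begin{equation}\label{eq:dec}
 Q^\Psi=\sum_{s=1}^rQ^{(s)}(W_{s-1}-W_s)
 =Q^{(1)}+\sum_{s=1}^{r-1}\bigl(Q^{(s+1)}-Q^{(s)}\bigr)W_s .
\end{equation}

\paragraph{Stability.}
Let $\|u\|\le1$ and $1\le s<r$. The samples $d_k=\int W_su(k+t)\,d\mu(t)$ satisfy
$|d_k|\le C$ and $|d_{k+1}-d_k|\le C/M_s$. For $j\in\{s,s+1\}$, \eqref{eq:b2} with
$\nu=0$ and \eqref{eq:abs} with $\sigma=1$ give
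\[
 \bigl|Q^{(j)}W_su(y)-d_{\lfloor y\rfloor}\bigr|
 \le C\Bigl(\varepsilon_j+\frac{D_j}{M_s}\Bigr)\le\frac C{t_{s+1}}.
\]
Also $\|Q^{(1)}u\|\le C$ by \eqref{eq:abs}. The second formula in \eqref{eq:dec} now
gives $\|Q^\Psi u\|\le C$, and the same bound holds for $Q_n^\Psi$ by scaling.

\paragraph{Smoothing.}
Let $\|f\|_\alpha\le1$, $F=f(\cdot/n)$ and $h=n^{-\alpha}$. Then $|F|_\alpha\le h$ and
$\|Q_n^\Psi f-f\|=\|Q^\Psi F-F\|$. Fix $\rho\in C_c^\infty(\mathbb R)$ such that
$\mathbf 1_{[0,1]}*\rho$ has integral $1$ and vanishing moments of orders
$1,\dots,N-1$. Put $F_0=\rho*F$ and $F_1=\mathbf 1_{[0,1]}*F_0$. Taylor's formula and
the relations $F_0^{(N)}=\rho'*F^{(N-1)}$ and $\int\rho'=0$ give
\[
 \|F-F_1\|+|F_1|_\alpha+\|F_0^{(N)}\|+\|F_1^{(N)}\|\le Ch .
\]
Since $\|F\|\le1$, we also have $\|F_1^{(\nu)}\|\le C$ for $0\le\nu\le N$. By
stability, $F-F_1$ contributes at most $Ch$ to the error.

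We have $A_LF_1(y)=L^{-1}\int_{y-L}^yF_0$. This gives the first of the following
estimates, and polynomial reproduction with Taylor's formula gives the second:
\begin{equation}\label{eq:V}
 \|(V_MF_1)^{(N+1)}\|\le\frac{Ch}M,\qquad
 \|(F_1-V_MF_1)^{(\nu)}\|\le CM^Nh\quad(0\le\nu\le N).
\end{equation}

\paragraph{Bounding the error.}
Let $u_s=(W_{s-1}-W_s)F_1$. These functions sum to $F_1$, so \eqref{eq:dec} gives
\[
 Q^\Psi F_1-F_1=\sum_{s=1}^r\bigl(Q^{(s)}u_s-u_s\bigr).
\]
Apply \eqref{eq:b3} with $\sigma=\alpha$ for $s=1$, and with $\sigma=N+1$ for $s\ge2$.

For $s=1$, the first term of \eqref{eq:b3} is at most $CD_1^\alpha h$. For $s\ge2$,
\eqref{eq:V} bounds it by $CD_s^{N+1}h/M_{s-1}\le Ch/t_s$.

For $s<r$, write $u_s=(I-W_s)F_1-(I-W_{s-1})F_1$. By \eqref{eq:V}, the second term of
\eqref{eq:b3} is then at most
\[
 C\varepsilon_sM_s^Nh\le Ct_{s+1}^{N(N+2)-H}h\le Ch/t_{s+1}.
\]
For $s=r$, it is at most $C\varepsilon_r\le Cn^{-H}\le Ch$.

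Adding these bounds gives $E_n(\Psi)\le CD_1^\alpha n^{-\alpha}$. Since
$D_1=H(1+\ell_r(n)/p^2)$ and $p\ge m/(84N^2)$, the theorem follows.
\end{proof}

\section{The Exact Tradeoff Theorem}

For $\alpha\notin\mathbb N$, the left Caputo derivative is
\[
 D_{*x}^\alpha f(t)=\frac1{\Gamma(N-\alpha)}\int_x^t(t-v)^{N-\alpha-1}f^{(N)}(v)\,dv,
 \qquad t\ge x,
\]
and the right derivative $D_{x-}^\alpha f$ is its mirror image. The
\emph{Caputo ball} consists of the functions $f$ for which $f^{(N-1)}$ is locally
absolutely continuous and
\[
 \|f\|+\sup_x\bigl(\|D_{*x}^\alpha f\|_{\infty,[x,\infty)}
 +\|D_{x-}^\alpha f\|_{\infty,(-\infty,x]}\bigr)\le1 .
\]

\begin{theorem}[Exact Tradeoff]\label{thm:main}
For every $\alpha>1$, every sampling measure $\mu$ and all $n,r\ge1$,
\begin{equation}\label{eq:main}
 c\,n^{-\alpha}\Bigl(1+\frac{\ell_r(n)}{m^2}\Bigr)^\alpha\le E_n(m,r)\le
 C\,n^{-\alpha}\Bigl(1+\frac{\ell_r(n)}{m^2}\Bigr)^\alpha.
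\end{equation}
The lower bound holds for all $m\ge1$, and the upper bound for $m\ge42N^2r$.
Furthermore:
\begin{enumerate}
\item Fix $A\ge2^\alpha C$, with $C$ as in \eqref{eq:main}, and let $n\to\infty$. For
 fixed $r$, the least $m$ with $E_n(m,r)\le An^{-\alpha}$ is of exact order
 $\sqrt{\ell_r(n)}$. If the number of slopes is unrestricted, the least such $m$
 satisfies
 \[
  (1-o(1))\log^*n\le m\le42N^2\log^*n .
 \]
\item For $\alpha\notin\mathbb N$, the same statements hold when the worst-case error
 is taken over the Caputo ball.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems~\ref{thm:lower} and~\ref{thm:upper} give \eqref{eq:main}.

1. If $E_n(m,r)\le An^{-\alpha}$, then $\ell_r(n)\le A'm^2$, where
$A'=(A/c)^{1/\alpha}$. This is the lower bound for fixed $r$. Every kernel with $m$
neurons lies in $\mathcal K(m,m)$, so in the unrestricted case we get
$\log^*n\le m+\log^*(A'm^2)$, and hence $m\ge(1-o(1))\log^*n$. Conversely, any
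$m\ge\max\{42N^2r,\sqrt{\ell_r(n)}\}$ suffices. In the unrestricted case, take
$r=\log^*n$.

2. By the semigroup law for fractional integrals,
\[
 f^{(N-1)}(t)-f^{(N-1)}(x)
 =\frac1{\Gamma(\alpha-N+1)}\int_x^t(t-v)^{\alpha-N}D_{*x}^\alpha f(v)\,dv .
\]
So $\|f\|_\alpha\le C$ on the Caputo ball, and the upper bound carries over. The
integrals $\int_0^Xv^{N-\alpha-1}e^{iv}dv$ are bounded uniformly in $X>0$. Both
Caputo derivatives of $\cos(\omega x+\theta)$ are therefore bounded by
$C\omega^\alpha$. Thus \eqref{eq:hyp} holds with $E$ equal to a constant multiple of
the worst-case error on the Caputo ball, and Theorem~\ref{thm:lower} applies.
\end{proof}

We return to the kernel \eqref{eq:Phi}. For this kernel, part 1 below is the
first-order saturation that the Strang--Fix conditions lead one to expect. The
aliasing inequality shows that no fixed finite combination of neurons escapes it.

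\begin{theorem}[Fixed and Tuned Symmetrized Kernels]\label{thm:source}\leavevmode
\begin{enumerate}
\item If $\Psi\in\mathcal K(m,r)$ does not depend on $n$, then
 $\liminf_{n\to\infty}n\,\|Q_n^\Psi\cos-\cos\|>0$.
\item For $n\ge3$ and all $q,\lambda>0$, we have
 $E_n(\Phi_{q,\lambda})\ge c(\log n/n)^\alpha$. For the basic operator and
 $1<\alpha\le2$, this order is attained by $q=1$ and $\lambda=\pi/(2\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $e_n=\|Q_n^\Psi\cos-\cos\|$, with $n$ large. We may assume $e_n\le1/4$. Then
\eqref{eq:test} with $\xi=1/n$ gives $|\widehat\Psi(\xi)|\ge1/2$ and
$|\widehat\Psi(\xi+2\pi l)|\le3e_n$ for $l\ge1$. By Theorem~\ref{thm:alias},
$1/(2n)\le C_\Psi e_n$, where $C_\Psi$ depends only on $\Psi$.

2. The lower bound is \eqref{eq:main} with $m=4$ and $r=1$. For the stated parameters,
the width is $\tau=\log n$, and $\Phi=\Phi_{1,\lambda}$ satisfies
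\[
 \widehat\Phi(\omega)=\frac{\tau\sin\omega}{\sinh(\tau\omega)},\qquad
 0\le\Phi(x)\le C\tau^{-1}e^{-\pi|x|/\tau}.
\]
By \eqref{eq:poisson}, $\sum_k\Phi(y-k)=1$ and
\[
 \Bigl|\sum_k(k-y)\Phi(y-k)\Bigr|\le\sum_{l\ne0}\frac\tau{\sinh(2\pi|l|\tau)}
 \le\frac Cn .
\]
For $1<\alpha\le2$ we have $\|f'\|\le2\|f\|_\alpha$. A first-order Taylor expansion
now gives $E_n(\Phi)\le Cn^{-2}+C(\tau/n)^\alpha\le C(\log n/n)^\alpha$.
\end{proof}

\section{Results}

Theorem~\ref{thm:main} gives the following optimal errors for basic, Kantorovich and
quadrature sampling alike.
\begin{itemize}
\item \textbf{One slope, fixed $m\ge42N^2$:} the exact order is $(\log n/n)^\alpha$.
\item \textbf{Two slopes, fixed $m\ge84N^2$:} the exact order is
 $(\log\log n/n)^\alpha$.
\item \textbf{$r$ slopes, fixed $m\ge42N^2r$:} the exact order is
 $(\ell_r(n)/n)^\alpha$.
\item \textbf{Growing kernels:} the order $n^{-\alpha}$ is first reached with
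 $\Theta(\sqrt{\ell_r(n)})$ neurons for fixed $r$, and with $\Theta(\log^*n)$ neurons
 for free slopes. No kernel does better.
\end{itemize}
Theorem~\ref{thm:source} also shows that the moment terms in the expansions of
\cite{SantosSales} cannot be dropped. The bound $\mathcal O(n^{-\beta N})$,
$0<\beta<1$, stated for the whole error of $B_n$ in the abstract and in Section~8 of
that paper, fails in the supremum norm for $f=\cos$ whenever $\beta N>1$.

\section{Conclusions}

\begin{enumerate}
\item \textbf{Limit of tuning.} For $\alpha>1$, no sequence of hyperbolic tangent
 kernels of bounded size attains the rate $n^{-\alpha}$, whatever its weights, shifts
 and deformation parameters.
\item \textbf{Slopes and neurons.} A new slope takes one more logarithm of the loss,
 whereas additional neurons with the same number of slopes divide $\ell_r(n)$ only by
 $m^2$.
\item \textbf{Scope.} The number $m$ counts the neurons attached to one sample in a
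 univariate operator. The lower bound does not apply to networks whose coefficients
 depend on the data in an arbitrary way. In the construction we have bounded the
 operator norm, but not the individual weights.
\end{enumerate}
We have not determined the constant in front of $\log^*n$, nor the exact order of
$E_n(m,r)$ when $m<42N^2r$.

\section{List of Symbols}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\
\hline
$\alpha$, $N$&Smoothness order $\alpha>1$ and $N=\lceil\alpha\rceil$\\
$n$&Number of samples per unit length\\
$m$, $r$&Numbers of neurons and of distinct slopes in the kernel\\
$\lambda_j$, $\tau_j$&Slope of a neuron and its width $\pi/(2\lambda_j)$\\
$\mathcal K(m,r)$&Class of admissible kernels\\
$\Phi_{q,\lambda}$&Symmetrized kernel \eqref{eq:Phi}\\
$\mu$, $\kappa$&Sampling measure and its characteristic function\\
$Q_n^\Psi$&Operator with kernel $\Psi$\\
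$E_n(\Psi)$, $E_n(m,r)$&Worst-case error and its infimum over $\mathcal K(m,r)$\\
$\ell_r$, $\log^*$&Iterated logarithm and number of iterations needed to reach $1$\\
$K$, $H$&The numbers $3^m$ (Section 3) and $40N^2$ (Sections 4 and 5)\\
$A_L$, $V_M$&Discrete average and discrete Steklov mean\\
\hline
\end{tabular}
\end{center}

\end{document}
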